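# Three Hidden Layers Suffice for Exact Layerwise Multi-Neuron Bounds on All Boxes, and Two Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Layerwise convex relaxations bound the output of a ReLU network one layer at a time. Even the most precise of them, which takes the convex hull of each whole layer, can be inexact, and its precision depends on how the function is encoded. We determine the depth that an exactly bounded encoding requires when the width is unrestricted. Every scalar continuous piecewise linear function has a single network with three hidden layers on which this relaxation is exact for all input boxes. The same holds for all polytopes with facet normals in any prescribed finite set. Two hidden layers, recently shown to represent every such function, are not enough: for an explicit function of nine variables, every encoding with two hidden layers is bounded inexactly on some $L_\infty$ ball. For convex piecewise linear functions, including "max" in every dimension, two hidden layers do suffice, simultaneously for all compact convex input sets.

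## 1 Introduction

Certifying a neural network against adversarial perturbations (Szegedy et al., 2014) means bounding its output over a set of inputs. Computing the true range is intractable in general (Katz et al., 2017), so scalable verifiers replace each layer by a convex over-approximation. The resulting bounds depend on the network and not only on the function it computes. It therefore matters which functions have an encoding on which nothing is lost, and what such an encoding must look like.

**Exact bounds and depth.** Baader et al. (2024) call the analysis of a network precise if it returns the true range on every input box. They prove that single-neuron relaxations are imprecise on every encoding of $\max(x_1,x_2)$. Mao et al. (2024) propose multi-neuron relaxations as the remedy and apply them to the networks of Hanin (2019), which have width $d+3$ and a depth that grows with the function. Their revised paper (Mao et al., 2026) shows that even the optimal layerwise relaxation is inexact on some networks, and recovers exactness by adding neurons.

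Meanwhile, Brunck et al. (2026) and Zimmermann (2026) have shown that two hidden layers represent every continuous piecewise linear (CPWL) function. Such representations rest on cancellations between neurons. These hold at true activations, but need not hold at the averages of activations that a relaxation admits. This leads to our question:

*How many hidden layers are needed to encode every CPWL function by one network whose layerwise relaxation is exact on all input boxes?*

It is essential that one network serves many input sets. For a single set known in advance, clipping the output to its true range makes the bounds exact.

**This work: exact certification costs one extra layer.** The answer is three in every dimension $d\ge 9$, and at most three in every dimension. The upper bound holds for the optimal layerwise relaxation, on all polytopes with prescribed facet normals. The lower bound holds for every layerwise relaxation, already on $L_\infty$ balls of any one radius $r<1/4$ in the unit cube. For convex CPWL functions, two hidden layers give exact bounds on all compact convex sets. Width is unrestricted throughout, and we make no claim of efficiency.

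The constructions rest on an approximation theorem for one hidden layer. The earlier layers leave an interval of admissible outputs at each point of a polyhedral cone, and this interval shrinks to a point on certain faces. Universal approximation cannot meet such constraints. We show that, on suitable cones, the error of one hidden layer can be made an arbitrarily small fraction of the available slack.

## 2 Related Work

**Multi-Neuron Relaxations.** Salman et al. (2019) identify the precision barrier of single-neuron relaxations. Singh et al. (2019) and Müller et al. (2022) pass it by relaxing groups of neurons jointly. Baader et al. (2020) prove approximate universality under interval propagation, and Mirman et al. (2022) rule out the exact version. For multi-neuron relaxations, Baader et al. (2024) obtain exactness on all boxes for univariate functions, using one hidden layer. The closest multivariate work is that of Mao et al. (2024; 2026), which does not determine the necessary depth. Our lower bound implies that no rewriting of networks can both preserve their depth and achieve exactness on all boxes.

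**Depth of Exact Representations.** One hidden layer cannot represent $\max(0,x_1,x_2)$ (Mukherjee & Basu, 2017). Hertrich et al. (2021) conjectured that the maximum of $n$ numbers needs $\lceil\log_2 n\rceil$ hidden layers. Bakaev et al. (2026) refuted this, and Brunck et al. (2026) and Zimmermann (2026) reached two hidden layers for all $n$. We take from this line of work the use of pairwise maxima as features. Our Theorem 7 strengthens the two-layer representation of the maximum to an exactly bounded one, and its proof does not use those representations.

**Techniques.** The algebraic step in §5 was suggested by the theory of subintegral ring extensions (Roberts & Singh, 1993; Reid et al., 1996). We prove what we need directly. Building shallow networks from Fourier integrals goes back at least to Barron (1993). The lower bound starts from the standard observation that the odd part of a bias-free one-hidden-layer network is linear.

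## 3 Background

**Networks.** Let $\rho(t)=\max(t,0)$. A function is *shallow* if it is an affine function plus a finite linear combination of absolute values of affine functions. A map is shallow if its coordinates are. The identities
$$t=\rho(t)-\rho(-t),\qquad |t|=\rho(t)+\rho(-t),\qquad \rho(t)=\tfrac12(t+|t|)$$
show that shallow maps are exactly those computed with one hidden layer. A network with $L$ hidden layers is thus a composition $\Phi=F_L\circ\dots\circ F_1$ of shallow maps. This includes skip connections, since a shallow map may copy its input.

Every CPWL function on $\mathbb R^d$ or $[0,1]^d$ is a finite maximum of finite minima of affine functions (Ovchinnikov, 2002). In particular, we may take all CPWL functions to be defined on $\mathbb R^d$.

**The Optimal Layerwise Relaxation.** For a nonempty compact convex set $X$, define
$$Z_0=X,\qquad Z_\ell=\operatorname{conv}F_\ell(Z_{\ell-1}),\qquad \mathbb M(\Phi,X)=Z_L. \tag{1}$$
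Affine maps commute with convex hulls, so (1) is the same as taking the hull after every ReLU layer. It is the relaxation $\mathbb M^o_k$ of Mao et al. (2024) with $k$ at least the width. For such $k$, their input-output relaxation $\mathbb M_k$ gives the same bounds, because its constraints couple only adjacent layers.

A general layerwise relaxation encloses the graph of each layer, over the set left feasible by the preceding layers, in a convex set. By induction its feasible sets contain the $Z_\ell$. Lower bounds for $\mathbb M$ therefore apply to all layerwise relaxations.

We always have $\Phi(X)\subseteq\mathbb M(\Phi,X)$, and we call $\mathbb M$ *exact on $X$* when equality holds. For a singleton, $\mathbb M(\Phi,\{x\})=\{\Phi(x)\}$.

**Input Sets.** A *template* is a matrix $A$ with $d$ columns such that $Av\le0$ only for $v=0$. An *$A$-polytope* is a nonempty set $\{x:Ax\le b\}$, with $b$ arbitrary. Singletons are $A$-polytopes. The template with rows $\pm e_1,\dots,\pm e_d$ gives all axis-parallel boxes.

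**Numerical Illustration.** Take $F_1(x)=(\rho(x),\rho(-x))$ and $F_2(z)=\rho(z_1)-\rho(z_1-z_2)$. This network has width two and encodes the zero function. On $X=[-1,1]$, the image $F_1(X)$ is a union of two segments, and its hull contains $(\frac12,\frac12)$. The relaxation returns $[0,\frac12]$. So ReLU layers need not preserve convexity, and the completeness claims of Mao et al. (2024, Theorem 2 and Lemma 3) fail, in line with their revised paper. We use none of those claims.

## 4 Optimal Depth of ReLU Networks under Multi-Neuron Relaxations

Our main theorem combines the constructions of §6 with the obstruction of §7. The tool behind both constructions is developed in §5.

**Theorem 1.** *For networks of unrestricted finite width, the following hold.*

1. *For every template $A$ and every CPWL function $f:\mathbb R^d\to\mathbb R$, some network $\Phi$ with three hidden layers encodes $f$ and satisfies $\mathbb M(\Phi,X)=f(X)$ for all $A$-polytopes $X$.*
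2. *For every $d\ge9$ there is a CPWL function $f:\mathbb R^d\to\mathbb R$ with the following property. For every $0<r<1/4$ and every network $\Phi$ with at most two hidden layers, some $L_\infty$ ball $Q\subseteq[0,1]^d$ of radius $r$ has $\mathbb M(\Phi,Q)\ne f(Q)$.*
3. *For every convex CPWL function $f:\mathbb R^d\to\mathbb R$, some network $\Phi$ with two hidden layers encodes $f$ and satisfies $\mathbb M(\Phi,X)=f(X)$ for all compact convex $X$.*

*Proof.* Parts 1 and 3 are Theorems 8 and 7. For $d=9$, part 2 is Theorem 10. For larger $d$, let $f$ ignore the additional coordinates. Fixing them at $1/2$ can only shrink the sets in (1), so a network that is exact on all balls would contradict Theorem 10. □

## 5 Shallow Approximation with Vanishing Slack

Throughout this section, $V$ is a finite-dimensional real vector space and $K\subseteq V$ is a cone. We are given $n\ge2$ and linear forms $\lambda_i$, $\Delta_i$ and $m_{ij}=m_{ji}$ on $V$, for distinct $i,j\in[n]$, such that
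$$\lambda_i\le m_{ij}\le\lambda_i+\Delta_i\quad\text{on }K. \tag{2}$$
One should think of $m_{ij}$ as a relaxed value of $\max(\lambda_i,\lambda_j)$. Put
$$\lambda^*=\max_i\lambda_i,\qquad \delta=\min_i\Delta_i.$$
By (2), we have $0\le\lambda^*-\lambda_j\le\Delta_j$ on $K$ for every $j$.

Fix a finite list $y=(y_1,\dots,y_q)$ of linear forms that are nonnegative on $K$ and include all $\Delta_i$ and all $m_{ij}-\lambda_i$. Let $\overline K$ be the closure of $y(K)$ in the compact space $[0,\infty]^q$. The function $\delta$ extends continuously to $\overline K$, with values in $[0,\infty]$.

**Definition 2 (Tame Function).** A function on $K$ is *tame* if it has the form $G\circ y$, where $G$ is continuous and real-valued on $\overline K\cap\{\delta<\infty\}$.

**Theorem 3 (Relative Approximation).** *Assume (2). Let $h$ be tame, positively homogeneous of degree one, and zero wherever $\delta=0$. For every $\varepsilon>0$ there is a shallow function $\Psi$ on $V$ with*
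$$|\Psi-\lambda^*-h|\le\varepsilon\delta\quad\text{on }K.$$

*Proof.* Call a function on $K$ *approximable* if, for every $\varepsilon>0$, it is within $\varepsilon\delta$ of a shallow function. Approximable functions form a vector space. A function that is within $\varepsilon\delta$ of an approximable function for every $\varepsilon>0$ is itself approximable.

Define the radial integral
$$\mathcal RH(z)=\int_0^\infty H(z/\tau)\,d\tau.$$
Since $\delta$ is positively homogeneous,
$$|H|\le C\min(1,\delta^2)\text{ on }K\quad\Longrightarrow\quad|\mathcal RH|\le2C\delta\text{ on }K. \tag{3}$$
A *cutoff* is a continuous function $\beta:[0,\infty]\to[0,1]$ with compact support in $(0,\infty)$. Lemma 4 below shows that $\mathcal R(\beta(\delta)G\cos p)$ is approximable for every cutoff $\beta$, tame $G$ and linear form $p$.

*The function $h$.* Choose a cutoff with $\int_0^\infty\beta(s)\,ds/s=1$. Homogeneity gives $h=\mathcal R(\beta(\delta)h)$ where $\delta>0$, and both sides vanish where $\delta=0$. So $h$ is approximable by Lemma 4 with $p=0$.

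*The function $\lambda^*$.* Take $\Psi_0$ and $H_1,\dots,H_n$ from Lemma 5 below. Set $H(z)=H_i(z)$, where $i$ is the first index with $\lambda_i(z)=\lambda^*(z)$. This index is constant along rays, so $\lambda^*=\Psi_0+\mathcal RH$. It remains to show that $\mathcal RH$ is approximable.

Write $t_i=\lambda^*-\lambda_i$. Lemma 5 and $t_i\le\Delta_i$ give a constant $C$ with
$$|H-H_i|\le Ct_i^2\ \text{ for all }i,\qquad |H|\le C\min(1,\delta^2). \tag{4}$$

We claim that each $t_i$ extends continuously to $\overline K\cap\{\delta<\infty\}$, with values in $[0,\infty]$. This set is covered by the open sets $\{\Delta_k<\infty\}$. On the $k$-th of them, for $j\neq k$,
$$\lambda_j-\lambda_k=(m_{jk}-\lambda_k)-(m_{jk}-\lambda_j),$$
and the first bracket is finite by (2). So $\lambda_j-\lambda_k$ extends continuously with values in $[-\infty,\infty)$. Hence $t_k=\max_j(\lambda_j-\lambda_k)$ extends with finite values, and $t_i=t_k-(\lambda_i-\lambda_k)$ extends as claimed. The extensions agree on overlaps because $y(K)$ is dense.

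For $0<\eta<1/2$, define
$$w_i=\frac{\rho(\eta-t_i)}{\sum_j\rho(\eta-t_j)}.$$
The denominator is at least $\eta$, so the $w_i$ are tame. Take a cutoff $\beta$ that is supported in $[\eta,2/\eta]$ and equals one on $[2\eta,1/\eta]$. Put $\widetilde H=\beta(\delta)\sum_iw_iH_i$. Each $H_i$ is a finite sum of cosines, so $\mathcal R\widetilde H$ is approximable by Lemma 4.

The $w_i$ sum to one, and $w_i$ vanishes unless $t_i<\eta$. Thus (4) gives
$$|H-\widetilde H|\le C\big(\delta^2\,\mathbf 1[\delta\le2\eta]+\mathbf 1[\delta\ge1/\eta]+\eta^2\,\mathbf 1[\delta\ge\eta]\big).$$
The three terms in parentheses have radial integrals $2\eta\delta$, $\eta\delta$ and $\eta\delta$. Therefore $|\mathcal RH-\mathcal R\widetilde H|\le4C\eta\delta$. Letting $\eta\to0$ finishes the proof. □

The proof used two lemmas. The first turns radial integrals into finite networks, with an error that vanishes wherever some $\Delta_i$ does.

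**Lemma 4.** *If $\beta$ is a cutoff, $G$ is tame and $p$ is a linear form, then $\mathcal R(\beta(\delta)G\cos p)$ is approximable.*

*Proof.* Let $B=\prod_i(1-e^{-\Delta_i^2})$. This function is continuous on $\overline K$, is positive where $\delta>0$, and satisfies $B\le\min(1,\delta^2)$. Hence $\beta(\delta)G/B$, extended by zero where $\delta\in\{0,\infty\}$, is continuous on $\overline K$. By the Stone–Weierstrass theorem it is a uniform limit of polynomials in $e^{-y_1^2},\dots,e^{-y_q^2}$. By (3), it suffices to treat
$$F=\mathcal R\Big(B\cos p\prod_ae^{-k_ay_a^2}\Big),\qquad k_a\in\{0,1,2,\dots\}.$$

Let $\zeta=(1,\omega)$, where $\omega$ consists of $q+n$ independent centered Gaussians of variance two. For $S\subseteq[n]$, define the linear map
$$\theta_S=\big(p,\ (\sqrt{k_a}\,y_a)_{a\in[q]},\ (\Delta_i\mathbf 1[i\in S])_{i\in[n]}\big).$$
Expanding $B$, the integrand defining $F$ becomes $\sum_S(-1)^{|S|}\,\mathbb E\cos(\zeta\cdot\theta_S)$. The signs sum to zero, and
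$$\int_0^\infty\big(1-\cos(u/\tau)\big)\,d\tau=\frac\pi2|u|. \tag{5}$$
Applying Tonelli's theorem to each term gives
$$F=-\frac\pi2\sum_S(-1)^{|S|}\,\Gamma(\theta_S),\qquad \Gamma(\theta)=\mathbb E|\zeta\cdot\theta|. \tag{6}$$

Choose finitely-valued random vectors $\zeta_N\to\zeta$ pointwise, with $\|\zeta_N\|\le\|\zeta\|$. Let $\Gamma_N(\theta)=\mathbb E|\zeta_N\cdot\theta|$, which is shallow. The identity $|u+v|-|u|=\int_0^1v\operatorname{sign}(u+sv)\,ds$ bounds the Lipschitz constant of $\Gamma_N-\Gamma$ by
$$\kappa_N=\sup_{\|\theta\|=1}\mathbb E\big\|\zeta_N\operatorname{sign}(\zeta_N\cdot\theta)-\zeta\operatorname{sign}(\zeta\cdot\theta)\big\|.$$
Along any sequence of unit vectors $\theta_N\to\theta$, this expectation tends to zero by dominated convergence, because $\zeta\cdot\theta\ne0$ almost surely. Compactness of the sphere then gives $\kappa_N\to0$.

Let $F_N$ be the shallow function obtained from (6) by replacing $\Gamma$ with $\Gamma_N$. For any $i$, pair each $S\not\ni i$ with $S\cup\{i\}$. The corresponding vectors differ by $\Delta_i$ in one coordinate, so $|F_N-F|\le\pi2^{n-2}\kappa_N\Delta_i$. Taking the minimum over $i$ proves the lemma. □

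The second lemma produces a shallow function that agrees with $\lambda^*$ wherever $\delta=0$, together with a usable expression for the remainder.

**Lemma 5.** *There are a shallow function $\Psi_0$, a constant $C$, and finite linear combinations $H_1,\dots,H_n$ of cosines of linear forms such that, on $K$,*
$$|H_i|\le C\min(1,\Delta_i^2),\qquad |H_i-H_j|\le C(\lambda_i-\lambda_j)^2,$$
*and $\lambda^*(z)=\Psi_0(z)+\mathcal RH_i(z)$ whenever $\lambda_i(z)=\lambda^*(z)$.*

*Proof.* Let $R$ be the ring of real Laurent polynomials in indeterminates $U_i$ and $M_{ij}=M_{ji}$. Let $I_i$ be the ideal generated by the $M_{ij}-U_i$ with $j\ne i$. Put $R'=R[T,T^{-1}]$. In characteristic zero, Taylor expansion gives, for $P\in R'$,
$$(T-U_i)^k\mid P'\quad\Longrightarrow\quad(T-U_i)^{k+1}\mid P-P(U_i), \tag{7}$$
where $P'$ is the derivative with respect to $T$.

Take $N$ and $\Lambda$ from Lemma 6 below. Using multi-indices $a\in\{0,\dots,N\}^n$, expand
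$$\prod_j(1-T/U_j)^N=\sum_ac_aT^{|a|}U^{-a}.$$
Here $c_0=1$ and $\sum_{a\ne0}c_a=-1$. Define
$$P(T)=-\sum_{a\ne0}\frac{c_a}{2|a|}\big(T^{|a|}U^{-a}+T^{-|a|}U^{a}\big).$$
Then
$$2TP'=\prod_j(1-U_j/T)^N-\prod_j(1-T/U_j)^N.$$
By (7), $(T-U_i)^{N+1}$ divides $P-P(U_i)$ for each $i$. Set $D=\Lambda(P)$ and $E_i=D-P(U_i)=\Lambda(P-P(U_i))$. We obtain
$$E_i\in I_i^2,\qquad (U_i-U_j)^2\mid E_i-E_j. \tag{8}$$

We now read Laurent polynomials as functions on $V$. To the monomial $U^aM^b$ associate the linear form $p_{ab}=a\cdot\lambda+b\cdot m$. For $E=\sum\gamma_{ab}U^aM^b$, write
$$\widehat E=\sum\gamma_{ab}\cos p_{ab},\qquad \langle E\rangle=\sum\gamma_{ab}|p_{ab}|.$$
Thus $\widehat E$ is the real part of the value of $E$ at $U_j=e^{\mathrm i\lambda_j}$, $M_{jk}=e^{\mathrm im_{jk}}$. Put $H_i=\frac2\pi\widehat E_i$. Every Laurent polynomial is bounded on the unit torus, and $|e^{\mathrm is}-e^{\mathrm it}|\le|s-t|$. The two claimed estimates therefore follow from (8) and (2).

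The coefficients of $E_i$ sum to zero, because $E_i\in I_i$. So (5) gives $\mathcal RH_i=\langle P(U_i)\rangle-\langle D\rangle$. Where $\lambda_i=\lambda^*$, all the forms $|a|\lambda_i-a\cdot\lambda$ are nonnegative, and hence
$$\langle P(U_i)\rangle=-\sum_{a\ne0}c_a\Big(\lambda_i-\frac{a\cdot\lambda}{|a|}\Big)=\lambda^*+\sum_{a\ne0}c_a\frac{a\cdot\lambda}{|a|}.$$
The last sum is a linear form that does not depend on $i$. Subtracting it from $\langle D\rangle$ gives $\Psi_0$. □

**Lemma 6.** *With $R$, $R'$ and $I_i$ as above, there are $N\ge1$ and an $R$-linear map $\Lambda:R'\to R$ such that $\Lambda(1)=1$ and*
$$\Lambda\big((T-U_i)^NR'\big)\subseteq I_i^2\quad\text{for all }i\in[n].$$

*Proof.* We obtain the inclusions for $i\le s$ by induction on $s$. For $s=1$, take $\Lambda(P)=P(U_1)$ and $N=1$.

Suppose $(\Lambda,N)$ works for $i\le s$. Write $U=U_{s+1}$ and $\nu=2s(N+1)$, and define
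$$W=\prod_{j\le s}\big((U-T)^2-(U-M_{j,s+1})^2\big)^{N+1}.$$
Since $U-M_{j,s+1}\in I_{s+1}$,
$$(U-T)^\nu-W\in I_{s+1}^2R'. \tag{9}$$
For $i\le s$, the element $W$ is divisible by
$$(M_{i,s+1}-T)^{N+1}=\big((M_{i,s+1}-U_i)-(T-U_i)\big)^{N+1},$$
which lies in $I_i^2R'+(T-U_i)^NR'$. Consequently
$$\Lambda(WR')\subseteq I_i^2\quad\text{for }i\le s. \tag{10}$$

For $P\in R'$, put $P^\flat=\sum_{k<\nu}P^{(k)}(T)(U-T)^k/k!$. Its value at $T=U$ is $P(U)$, and its derivative telescopes to $P^{(\nu)}(T)(U-T)^{\nu-1}/(\nu-1)!$. By (7),
$$P^\flat=P(U)+(U-T)^\nu Q_P$$
for a unique $Q_P\in R'$, which depends $R$-linearly on $P$. Define
$$\Lambda^+(P)=P(U)+\Lambda\big(((U-T)^\nu-W)Q_P\big)=\Lambda(P^\flat)-\Lambda(WQ_P).$$
We have $\Lambda^+(1)=1$ because $Q_1=0$.

If $T-U$ divides $P$, the first expression and (9) give $\Lambda^+(P)\in I_{s+1}^2$. If $i\le s$ and $(T-U_i)^{N+\nu}$ divides $P$, then $(T-U_i)^N$ divides $P^\flat$. The second expression and (10) then give $\Lambda^+(P)\in I_i^2$. So $(\Lambda^+,N+\nu)$ works for all $i\le s+1$. □

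## 6 Multi-Neuron Expressivity with Bounded Depth

Both constructions follow one plan. The early layers compute features that satisfy linear inequalities, and these inequalities survive convex hulls. Theorem 3 then supplies the last layer. In this section, $l$ and $u$ denote the minimum and maximum of $f$ on the input set $X$.

**Theorem 7 (Convex Functions).** *Every convex CPWL function $f:\mathbb R^d\to\mathbb R$ is encoded by a network with two hidden layers on which $\mathbb M$ is exact for all compact convex sets.*

*Proof.* Write $f=\max_{i\in[n]}\alpha_i$ with $\alpha_i$ affine and $n\ge2$. Let $V$ have coordinates $\lambda_i$ and $m_{ij}=m_{ji}$. The first layer $F_1$ computes
$$\lambda_i=\alpha_i(x),\qquad m_{ij}=\max(\alpha_i(x),\alpha_j(x)).$$
Its image lies in the convex cone $K=\{m_{ij}\ge\lambda_i\text{ for all }i\ne j\}$. On $K$, condition (2) holds with $\Delta_i=\sum_{j\ne i}(m_{ij}-\lambda_i)$.

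Apply Theorem 3 with $h=\delta/(2n)$ and $\varepsilon=1/(2n)$. This gives a shallow $\Psi$ with
$$\lambda^*\le\Psi\le\lambda^*+\delta/n\le\max_{i\ne j}m_{ij}\quad\text{on }K.$$
For the last inequality, choose $i$ with $\lambda_i=\lambda^*$ and note that $\lambda_i+\Delta_i/(n-1)$ is the average of the $m_{ij}$ over $j\neq i$.

Let $\Phi=\Psi\circ F_1$, and let $z$ be a convex combination of points $F_1(x)$ with $x\in X$. Then every $m_{ij}(z)$ is at most $u$. Also $\lambda^*(z)=f(\bar x)\ge l$, where $\bar x\in X$ is the same combination of the inputs. Hence $\mathbb M(\Phi,X)\subseteq[l,u]=f(X)$. Taking singletons shows that $\Phi=f$, and the reverse inclusion follows. □

For general functions we replace the list of affine pieces by a matrix of affine functions. For each input set, some row proves the upper bound and some column proves the lower bound.

**Theorem 8 (General Functions).** *For every template $A$, every CPWL function $f:\mathbb R^d\to\mathbb R$ is encoded by a network with three hidden layers on which $\mathbb M$ is exact for all $A$-polytopes.*

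*Proof.* Take the $s\times s$ matrix $(\alpha_{ij})$ from Lemma 9 below.

*First layer.* Let $F_1$ compute the coordinates
$$a_{ij}=\alpha_{ij}(x),\qquad r_{ij}=\sum_{j'}\rho(\alpha_{ij'}(x)-\alpha_{ij}(x)),\qquad c_{ij}=\sum_{i'}\rho(\alpha_{ij}(x)-\alpha_{i'j}(x)).$$
On the space of these coordinates, define the linear forms
$$\lambda_{ij}=a_{ij}-c_{ij},\qquad a^-_{ij}=a_{ij}-\frac{c_{ij}}s,\qquad a^+_{ij}=a_{ij}+\frac{r_{ij}}s,\qquad \mu_{ij}=a_{ij}+r_{ij}.$$
At a point $F_1(x)$, the value $a^+_{ij}$ is the average over $j'$ of $\max(a_{ij},a_{ij'})$. It is therefore at most the maximum of row $i$, while $\mu_{ij}$ is at least that maximum. Likewise, $a^-_{ij}$ is at least the minimum of column $j$, and $\lambda_{ij}$ is at most that minimum. So the image of $F_1$ lies in the convex cone $K_1$ defined by
$$\lambda_{i'j}\le a^-_{ij}\le a_{ij}\le a^+_{ij}\le\mu_{ij'}\qquad\text{for all }i,i',j,j'. \tag{11}$$

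Define
$$g^-=\max_j\min_ia^-_{ij},\qquad g^+=\min_i\max_ja^+_{ij}.$$
Let $X$ be an $A$-polytope, with row $i_0$ and column $j_0$ given by Lemma 9. The linear inequalities $a^+_{i_0j}\le u$ and $a^-_{ij_0}\ge l$ hold on $F_1(X)$, and hence on its hull. Therefore
$$g^-\ge l\quad\text{and}\quad g^+\le u\qquad\text{on }Z_1. \tag{12}$$

*Second layer.* Index the $n=s^2$ pairs $(i,j)$ by $k$. Let $F_2$ copy its input and append $m_{kk'}=\max(\lambda_k,\lambda_{k'})$ for all $k\ne k'$. By (11), $\lambda_{k'}\le\mu_k$ on $K_1$ for all $k,k'$. So $F_2$ maps $K_1$ into the convex cone
$$K=\{(z,m):z\in K_1,\ \lambda_k\le m_{kk'}\le\mu_k\text{ for all }k\ne k'\}.$$
On $K$, condition (2) holds with $\Delta_k=\mu_k-\lambda_k=r_k+c_k$. We have $Z_2\subseteq K$. Since $Z_2$ projects onto $Z_1$, the inequalities (12) hold on $Z_2$ as well.

*Third layer.* Put $\mu_*=\min_k\mu_k$. On $K$ we have
$$\lambda^*\le g^-,\qquad g^-+\delta/s\le g^+,\qquad g^+\le\mu_*\le\lambda^*+\delta. \tag{13}$$
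The outer inequalities follow from (11) and the definition of $\Delta_k$. For the middle one, take the row $i$ attaining $g^+$ and the column $j$ attaining $g^-$. Then $g^+-g^-\ge a^+_{ij}-a^-_{ij}=\Delta_{ij}/s$.

We apply Theorem 3 to $h=\frac12(g^++g^-)-\lambda^*$. This function is positively homogeneous, and (13) gives $0\le h\le\delta$. To see that it is tame, write
$$2h=(\mu_*-\lambda^*)+(g^+-\lambda^*)-(\mu_*-g^-).$$
The function $\vartheta(v,w)=\max(v/s,\,v-w)$ extends continuously to $[0,\infty]^2\to[0,\infty]$, with value $\infty$ when $v=\infty$. Substituting the definitions gives
$$\begin{aligned}
\mu_*-\lambda^*&=\min_{k,k'}(\mu_k-\lambda_{k'}),\\
g^+-\lambda^*&=\min_{i,j,i'}\Big[(a_{ij}-\lambda_{i'j})+\max_{j'}\vartheta\big(r_{ij},\ \mu_{ij}-a^+_{ij'}\big)\Big],\\
\mu_*-g^-&=\min_{i,j,j'}\Big[(\mu_{ij'}-a_{ij})+\max_{i'}\vartheta\big(c_{ij},\ a^-_{i'j}-\lambda_{ij}\big)\Big].
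\end{aligned}$$
By (11), each parenthesized difference and each argument of $\vartheta$ is a linear form that is nonnegative on $K$. Include all of them in the list $y$. The three functions then extend continuously to $\overline K$, with values in $[0,\infty]$. By (13) they are at most $\delta$, so they are finite where $\delta$ is. Hence $h$ is tame.

Theorem 3 with $\varepsilon=1/(2s)$, together with (13), gives a shallow $\Psi$ with $g^-\le\Psi\le g^+$ on $K$. Set $\Phi=\Psi\circ F_2\circ F_1$, which does not depend on $X$. By (12), $\mathbb M(\Phi,X)\subseteq[l,u]=f(X)$. Singletons are $A$-polytopes, so $\Phi=f$, and the reverse inclusion follows. □

It remains to construct the matrix. This is the only place where the facet normals are restricted.

**Lemma 9.** *For every template $A$ and CPWL function $f:\mathbb R^d\to\mathbb R$, there are $s\ge2$ and affine functions $(\alpha_{ij})_{i,j\in[s]}$ with the following property. Every $A$-polytope $X$ has a row $i_0$ and a column $j_0$ such that, on $X$,*
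$$\alpha_{i_0j}\le\max_Xf\ \text{ for all }j,\qquad \alpha_{ij_0}\ge\min_Xf\ \text{ for all }i.$$

*Proof.* First consider a concave function $\chi(x)=\min_t(w_t\cdot x+e_t)$. By linear programming duality, its maximum on $X=\{Ax\le b\}$ equals the minimum of $\theta\cdot e+\xi\cdot b$ over the polyhedron
$$\Big\{(\theta,\xi)\ge0:\ \sum_t\theta_t=1,\ A^\top\xi=\sum_t\theta_tw_t\Big\}.$$
This polyhedron does not depend on $b$ and contains no line, so the minimum is attained at one of its finitely many vertices. Each vertex defines an affine majorant of $\chi$,
$$\sum_t\theta_t(w_t\cdot x+e_t)=\xi\cdot Ax+\theta\cdot e.$$
For an optimal vertex, this majorant is at most $\max_X\chi$ on $X$.

Now write $f$ as a finite maximum of such concave functions. Choose one of these majorants for each of them, in all possible ways, and take the maximum of each selection. We obtain finitely many convex functions $\psi_i\ge f$ on $\mathbb R^d$ such that, for every $X$, some $\psi_{i_0}$ is at most $\max_Xf$ on $X$.

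The same argument for $-f$ gives finitely many concave functions $\chi_j\le f$ such that, for every $X$, some $\chi_{j_0}$ is at least $\min_Xf$ on $X$. Repeat functions so that both lists have a common length $s\ge2$. Since $\chi_j\le\psi_i$, convex separation gives an affine $\alpha_{ij}$ with $\chi_j\le\alpha_{ij}\le\psi_i$. These functions have the required property. □

## 7 Case Study: The Min-Max Function

We now show that the additional layer in Theorem 8 cannot be removed. View $x\in\mathbb R^9$ as a $3\times3$ matrix, and let
$$f(x)=\min_{i\in[3]}\max_{j\in[3]}x_{ij}.$$

**Theorem 10 (Two Hidden Layers Are Inexact).** *Let $0<r<1/4$, let $\varphi$ be a shallow map on $\mathbb R^9$, and let $\Psi$ be a shallow function on its target space. Then some $L_\infty$ ball $Q\subseteq[0,1]^9$ of radius $r$ satisfies $\Psi(\operatorname{conv}\varphi(Q))\not\subseteq f(Q)$.*

*Proof.* Suppose that the inclusion holds for all these balls. Write $\mathbf 1$ for the all-ones matrix and $E_{ij}$ for the matrix units.

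*Step 1: three sets on which the output is forced.* Let $t\in(2r,1-2r)$ and $k\in[3]$. Let $Q_k^+(t)$ be the ball whose coordinates range over $[t-2r,t]$ in row $k$ and over $[t-r,t+r]$ elsewhere. Let $Q_k^-(t)$ be the ball whose coordinates range over $[t,t+2r]$ in column $k$ and over $[t-r,t+r]$ elsewhere. We have $f\le t$ on the first ball and $f\ge t$ on the second. Hence
$$\Psi=t\quad\text{on }\operatorname{conv}\varphi\big(Q_k^+(t)\cap Q_k^-(t)\big). \tag{14}$$
For $0\le\varepsilon\le r$, the intersection contains $t\mathbf 1+\varepsilon E_{ij}$ whenever $i\ne k$, and $t\mathbf 1-\varepsilon E_{ij}$ whenever $j\ne k$.

*Step 2: localization.* Choose $t_0\in(2r,1-2r)$ such that each affine function inside an absolute value of $\varphi$ either vanishes on the whole line $\mathbb R\mathbf 1$ or is nonzero at $t_0\mathbf 1$. For small $v$,
$$\varphi(t_0\mathbf 1+v)=z_0+\varphi_0(v),\qquad \varphi_0(v)=Gv+e(v),$$
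where $G$ is linear, and $e$ is even and positively homogeneous with $e(\mathbf 1)=0$. In particular, $\varphi(t\mathbf 1)=z_0+(t-t_0)G\mathbf 1$ for $t$ near $t_0$.

After moving $t_0$ slightly, we may also assume that each affine function inside an absolute value of $\Psi$ either vanishes on $z_0+\mathbb RG\mathbf 1$ or is nonzero at $z_0$. For small $w$,
$$\Psi(z_0+w)=t_0+\Psi_0(w),\qquad \Psi_0=\ell+\sum_sc_s|p_s|,$$
where $\ell$ and the $p_s$ are linear and $p_s(G\mathbf 1)=0$. By (14), $\Psi(\varphi(t\mathbf 1))=t$, so $\ell(G\mathbf 1)=1$.

*Step 3: a relation imposed by the first layer.* Define
$$u_i=\sum_j\varphi_0(E_{ij}),\qquad v_j=\sum_i\varphi_0(-E_{ij}).$$
Since $e$ is even,
$$\sum_j(u_j-v_j)=2G\mathbf 1. \tag{15}$$
By (14) and homogeneity, for each $k$ the function $\Psi_0$ vanishes on all nonnegative combinations of the four vectors $u_j,v_j$ with $j\ne k$.

For a function $g$, put $J(g)=\sum_j(g(u_j)-g(v_j))$. Then $J(\Psi_0)=0$, whereas $J(\ell)=2$ by (15). We reach a contradiction by showing that $J(\sum_sc_s|p_s|)=0$.

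*Step 4: the second layer contributes nothing to $J$.* Let $\gamma(p_s)\in\mathbb R^3$ have coordinates $p_s(u_j)-p_s(v_j)$. By (15), these coordinates sum to zero. Terms with $\gamma(p_s)=0$ have $J(|p_s|)=0$.

Group the other terms by the line spanned by $\gamma(p_s)$, and fix one group $\mathcal G$. Rescaling its forms and adjusting their coefficients, we may assume that they all have the same vector $\gamma\ne0$. Put $g=\sum_{s\in\mathcal G}c_s|p_s|$. It suffices to show that $J(g)=0$.

Fix $k$, and pull every $p_s$ back to $\mathbb R^4$:
$$q_s(\alpha,\beta)=p_s\Big(\sum_{j\ne k}(\alpha_ju_j+\beta_jv_j)\Big).$$
The form $q_s$ linearly determines two coordinates of $\gamma(p_s)$, and hence all three. So $q_s\ne0$ for $s\in\mathcal G$, and every term whose pullback has the same kernel also belongs to $\mathcal G$.

By Step 3, the full sum $\sum_sc_s|q_s|$ is linear on the nonnegative orthant. Consider a hyperplane that meets the open orthant. The terms with this kernel add up to a multiple of a single absolute value. That multiple is zero, since otherwise the sum would have a kink at a point of the open orthant lying on this hyperplane and on none of the others.

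Let $\sigma_{sk}$, for $s\in\mathcal G$, be the sign of $q_s$ at one fixed point of the open orthant where none of these forms vanishes. We claim that, on the whole closed orthant,
$$\sum_{s\in\mathcal G}c_s|q_s|=\sum_{s\in\mathcal G}c_s\sigma_{sk}q_s. \tag{16}$$
Terms whose kernel misses the open orthant contribute equally to both sides. For any other kernel, write its terms as $q_s=\kappa_sq$. We showed that $\sum c_s|\kappa_s|=0$, so these terms contribute zero to both sides. This proves (16).

Put $S_k=\sum_{s\in\mathcal G}c_s\sigma_{sk}$. Evaluating (16) at the coordinate vectors gives
$$g(u_j)-g(v_j)=\gamma_jS_k\qquad\text{for all }j\ne k.$$
Each nonzero $\gamma_j$ forces the two numbers $S_k$ with $k\ne j$ to agree. As $\gamma$ is nonzero and its coordinates sum to zero, at least two of them are nonzero. Hence $S_1=S_2=S_3$, and $J(g)=S_1\sum_j\gamma_j=0$. □

Networks with fewer hidden layers are covered by taking $\varphi$ to be the identity.

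## 8 Discussion

**Approximation, Representation and Certification.** With unrestricted width and $d\ge9$, these three tasks have different optimal depths. One hidden layer approximates every continuous function on a cube (Leshno et al., 1993), and $\mathbb M$ is exact on every scalar network with one hidden layer. Two hidden layers are necessary and sufficient to represent all CPWL functions. Three are necessary and sufficient to represent them with exact layerwise bounds on all boxes.

**Cost of the Constructions.** Our theorems optimize depth only. The matrix of Lemma 9 may be very large, and the compactness arguments of Lemma 4 give no explicit bound on the width of the last hidden layer. The upper bounds also use the full convex hull of that layer. They therefore do not yield an efficient verifier.

**Remaining Cases.** For $2\le d\le8$, our results leave open whether the optimal number of hidden layers on boxes is two or three. For nonconvex functions, our network depends on the template. We do not know whether three hidden layers can serve all convex input sets at once.

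## 9 Conclusion

With unrestricted width, every scalar CPWL function has an encoding with three hidden layers that the optimal layerwise relaxation bounds exactly on all boxes, or on all polytopes with prescribed facet normals. Convex CPWL functions need only two hidden layers, for all compact convex input sets. The $3\times3$ min-max function needs three, even for $L_\infty$ balls of one fixed radius below $1/4$. In dimension nine and above, exact layerwise certification on boxes thus requires, in the worst case, exactly one more hidden layer than exact representation.
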